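# On most violated split cuts at points with few slack constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischetti, Lodi and Tramontani proved that the cut generating linear program with the trivial normalization has a closed-form solution when the point to be separated is a vertex and the split disjunction is given. We extend their theorem algorithmically by dropping both assumptions. Suppose that a rational point of the linear relaxation has $k$ slack constraints and lies in the relative interior of a $d$-dimensional face. Under the trivial normalization, we find a most violated cut over *all* split disjunctions, exactly, in time $g(d)\binom{k}{d}L^{O(1)}$. Here $L$ is the input length, $g$ is a (very large) computable function, and the exponent of $L$ is an absolute constant. The problem is thus fixed-parameter tractable in $k$, for any number of variables and tight constraints. The result extends to weighted normalizations, including the standard one, if constraints of positive weight are counted as slack. Our main tool is an algorithm, fixed-parameter in the number of inequalities, that minimizes an affine function plus a product of two affine functions over the integer points of a polytope.

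**Mathematics Subject Classification** 90C11 · 90C10 · 90C60

## 1 Introduction

Let $P=\{x\in\mathbb R^n: Ax\ge b\}$ be the linear relaxation of a mixed-integer program with $m$ rational constraints, in which the variables indexed by $J$ must be integer. Let $x^*\in P$ be rational. Every integer pair $(\pi,\pi_0)$ with $\pi$ supported on $J$ defines a split disjunction

$$\pi x\le\pi_0\quad\text{OR}\quad \pi x\ge\pi_0+1. \tag{1}$$

Inequalities valid for both of the resulting parts of $P$ are split cuts [9]. Following Balas [3], one obtains them from the Cut Generating Linear Program

$$\text{(CGLP)}\qquad
\begin{aligned}
\max\ \ &\gamma_0-\gamma x^*\\
&\gamma=uA-u_0\pi=vA+v_0\pi,\\
&\gamma_0=ub-u_0\pi_0=vb+v_0(\pi_0+1),\\
&u,v,u_0,v_0\ge0,
\end{aligned} \tag{2}$$

whose objective is the *violation* of $\gamma x\ge\gamma_0$. Given rational weights $\omega\ge0$, we normalize by

$$\sum_{i=1}^m\omega_i(u_i+v_i)+u_0+v_0=1. \tag{3}$$

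The choice $\omega=0$ is the *trivial* normalization, and the all-ones vector gives the *standard* one.

Our starting point is Theorem 2 of Fischetti, Lodi and Tramontani [13]. Let $x^*$ be a vertex, let $B$ be a nonsingular $n\times n$ matrix of rows tight at $x^*$, and suppose that $\eta=\pi x^*-\pi_0\in(0,1)$. The theorem states that

$$u_B=(\pi B^{-1})^+,\qquad v_B=(\pi B^{-1})^-,\qquad u_0=1-\eta,\qquad v_0=\eta,$$

with all other multipliers zero, is optimal for the trivial normalization. (Superscripts $\pm$ denote positive and negative parts.) For a suitable disjunction, this solution gives a Gomory mixed-integer cut.

As soon as one separates further rank-1 cuts after a first round, $x^*$ is typically no longer a vertex of $P$. For a given disjunction, Bonami [7] handles such points by a linear program in the original space; Lodi, Tanneau and Vielma [20] study the conic analogue. Choosing the disjunction is much harder. Caprara and Letchford [8] proved that split cut separation is NP-hard, and Balas and Saxena [5] and Dash, Günlük and Lodi [11] approach it through auxiliary mixed-integer programs.

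The closest result is due to Bhardwaj and Narayanan [6, Theorem 1.6]. When the *total* number $n$ of variables is fixed, they find some violated split cut, if one exists, in polynomial time. They use the algorithm of Ari and Hildebrand [2] for integer quadratic programming, and the degree of the polynomial is allowed to depend on $n$.

To state our result, call constraint $i$ *free* if it is tight at $x^*$ and $\omega_i=0$, and *charged* otherwise. Let $T$ and $R$ be the sets of free and charged constraints, and put

$$k=|R|,\qquad d=\operatorname{rank}A-\operatorname{rank}A_T\le\min\{k,n\}.$$

For the trivial normalization, $k$ counts the slack constraints. If also $\operatorname{rank}A=n$, then $d$ is the dimension of the smallest face containing $x^*$, so the setting of [13] is $d=0$. We prove in Theorem 11 that (2)–(3) can be optimized jointly over the multipliers and the disjunction in time

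$$g(d)\binom kd L^{O(1)}, \tag{4}$$

whenever a violated cut exists; otherwise the algorithm reports that there is none. Throughout, $L$ is the binary input length and $O(1)$ is an absolute constant.

This improves on the separation theorem of [6] in three ways. The parameter is $d$ rather than $n$, the cut is a most violated one, and the exponent of $L$ does not depend on the parameter. The first two improvements need only the reduction of Sect. 2 and the algorithm of [2]. The third requires a new algorithm, which occupies most of the paper.

In Sect. 2 we reduce the choice of the disjunction to integer programs whose objective contains a single product. In Sect. 3 we describe a flat convex body attached to the optimum of such a program, and in Sect. 4 we use it to locate the optimum. Sect. 5 returns to cuts and discusses consequences and limitations.

## 2 Which constraints matter?

Let $s=Ax^*-b$. For $w\in\mathbb R^m$ and $\eta\in[0,1]$, define

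$$V(w,\eta)=\eta(1-\eta)-(1-\eta)\,w^+s-\eta\,w^-s,\qquad N(w)=1+\sum_i\omega_i|w_i|.$$

Neither function depends on the free components of $w$. The next two lemmas adapt known descriptions of split cuts [1, 4, 7, 8] to normalization (3).

**Lemma 1** *Fix a disjunction (1) and let $\eta=\pi x^*-\pi_0$.*

*(a) If $0<\eta<1$, $wA=\pi$ and $V(w,\eta)>0$, then, with $f=wb-\pi_0$,*

$$(u,v,u_0,v_0)=(w^+,w^-,1-f,f)/N(w)$$

*defines a solution of (2)–(3) with violation $V(w,\eta)/N(w)$.*

*(b) If a solution of (2)–(3) has positive violation, then $0<\eta<1$ and $u_0,v_0>0$. Moreover, $w=(u-v)/(u_0+v_0)$ satisfies $wA=\pi$, and the violation is at most $V(w,\eta)/N(w)$.*

*Proof* The equations in (2) amount to $(u-v)A=(u_0+v_0)\pi$ and $(u-v)b=(u_0+v_0)\pi_0+v_0$. They imply

$$\gamma_0-\gamma x^*=u_0\eta-us=v_0(1-\eta)-vs. \tag{5}$$

In (a) we have $f=\eta-ws$, and expansion gives

$$V(w,\eta)=(1-f)\eta-w^+s=f(1-\eta)-w^-s. \tag{6}$$

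Hence $0<f<1$, and (a) follows by substitution.

In (b), the sign conditions follow from (5). Averaging the two expressions in (5) with weights $1-\eta$ and $\eta$ bounds the violation by $(u_0+v_0)V(w,\eta)$. Finally, (3) gives $(u_0+v_0)N(w)\le1$. □

At a vertex, $w_B=\pi B^{-1}$ attains the upper bound $V=\eta(1-\eta)$, and we recover the theorem of [13].

We also recall from [7] why (2) misses no separable point. Suppose that $0<\eta<1$ and that no $w$ with $wA=\pi$ has $V>0$. By LP duality there is a $z$ with $-\eta s\le Az\le(1-\eta)s$ and $\pi z=\eta(1-\eta)$. Then $x^*$ lies between the points $x^*+z/\eta$ and $x^*-z/(1-\eta)$ of $P$, both of which satisfy (1).

Call $S\subseteq R$ *independent* if the rows of $A_S$ are linearly independent modulo the row space of $A_T$. All maximal independent sets have $d$ elements.

**Lemma 2** *If $wA=\pi$ and $V(w,\eta)>0$, then there is a $w'$ with $w'A=\pi$ whose ratio $V/N$ is at least that of $w$, and whose support in $R$ is an independent subset of the support of $w$.*

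*Proof* Let $S$ be the support of $w$ in $R$, and let $\lambda=V(w,\eta)/N(w)>0$. On vectors with support in $S\cup T$ and with the signs of $w$ on $S$, the function $V-\lambda N$ is a constant minus $\sum_{i\in S}p_i|w_i|$, where all $p_i>0$.

If $S$ is dependent, take $z$ supported on $S\cup T$ with $zA=0$ and $z_S\ne0$. Orient $z$ so that this sum does not increase along it. Some $|w_i|$ with $i\in S$ must then decrease. Move until the first such component vanishes. The inequality $V-\lambda N\ge0$ is preserved, and we can repeat. □

For an independent set $S$, let $\Lambda_S$ be the set of pairs $(w_S,\eta)$ such that

$$w_SA_S+w_TA_T=\pi,\qquad \eta=\pi x^*-\pi_0$$

for some real $w_T$ and some integer $(\pi,\pi_0)$ with $\pi$ supported on $J$. Lattice descriptions of this kind go back to Vielma [23].

**Lemma 3** *The set $\Lambda_S$ is a lattice of rank at most $|S|+1$. In polynomial time one can compute a basis, recover $(w_T,\pi,\pi_0)$ from any given lattice point, and compute a number $U$ with the following property. If $V/N$ takes a positive value on $\{(w_S,\eta)\in\Lambda_S:0\le\eta\le1\}$, then it has a maximizer on this set with $\|w_S\|_\infty\le U$.*

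*Proof* The admissible $\pi$ are the integer points of a rational subspace. By independence, $(w_S,\eta)$ is a rational linear function of $(\pi,\pi_0)$. The Hermite normal form [22, Ch. 5] therefore provides a basis of $\Lambda_S$, together with preimages of its elements.

The values of $V$ on $\Lambda_S$ have a common denominator $\Delta$ of polynomial size, and every possible $\eta\in[0,1]$ has polynomial size. Take a point with $V>0$, and fix its $\eta$ and the signs of its $w_S$. The condition $V\ge1/\Delta$ is then linear, so it has a lattice solution of polynomial size [22, Ch. 17]. Thus some point has ratio at least $2^{-L'}$, where $L'$ is a fixed polynomial in $L$.

Every point with at least this ratio satisfies $s_i|w_i|<1$ and $\omega_i|w_i|\le2^{L'}$. For each $i\in S$, one of these inequalities bounds $|w_i|$. □

**Example 1** Let both variables be integer, let $\omega=0$, and let $P$ be given by

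$$-2x_1+3x_2\ge0,\qquad x_1+x_2\ge1.$$

The point $x^*=(\frac32,1)$ lies on an edge, and $s=(0,\frac32)$. Writing $j=3\pi_1+2\pi_2$, we get $w_2=j/5$ and $\eta\equiv j/2\pmod 1$. Only odd $j$ matter, and for these $V=\frac14-\frac3{20}|j|$. The disjunction on the only fractional variable has $j=3$ and gives no cut. The choice $\pi=(1,-1)$, $\pi_0=0$ has $j=1$ and is optimal. It gives $-\frac35x_1+x_2\ge\frac15$, with violation $\frac1{10}$. □

The violation is quadratic on each orthant, a fact also used in [6]. We shall exploit the sharper information in (6): its only nonlinear term is *one product of two affine functions*.

## 3 A flat body at the optimum

In this section and the next, $Q=\{z\in\mathbb R^p:\sigma_l(z)\ge0,\ l=1,\dots,\kappa\}$ is a polytope, and

$$q(z)=\alpha(z)\beta(z)+y(z).$$

The functions $\sigma_l,\alpha,\beta,y$ are rational and affine. We assume for now that $p\ge1$ and that $q$ has a unique minimizer $z^*$ on $Q\cap\mathbb Z^p$. Boundedness gives $p<\kappa$.

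A bar denotes the linear part of an affine function. The letter $C$ denotes a computable number that depends only on $\kappa$ and may change between occurrences. The *width* of a row vector $\ell$ on a compact set $K$ is $\max_K\ell-\min_K\ell$.

We use two classical results.

- An integer linear program (ILP) in $p$ variables can be solved in time bounded by a computable function of $p$ times a fixed polynomial in its size [16, 19]. If it is feasible, it has a feasible solution of size at most a polynomial in $p$ times the largest size of a constraint [22, Ch. 17].
- (Flatness theorem; see [17].) There is a computable nondecreasing function $F$ such that, on every compact convex subset of $\mathbb R^p$ without integer points, some nonzero integer row has width at most $F(p)$.

Informally, the obstacle to a recursion in the style of Lenstra [19] is the region $\{\alpha,\beta\ge1,\ \alpha\beta\le M\}$. It calls for about $\log M$ convex pieces, one for each order of magnitude of $\alpha$. Paying this factor at every level of a recursion would put $p$ in the exponent of $L$. To avoid this, we need to know exactly what the pieces depend on.

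### 3.1 Charts

Once $\alpha$ is fixed, $q$ is affine, as in parametric methods for continuous multiplicative programs [18]. Let $W\ne\{0\}$ be a rational subspace and let $W^0=W\cap\ker\bar\alpha$. Choose an index set $I$ such that the forms $\bar\sigma_j$, $j\in I$, restrict to a basis of the dual of $W^0$. Let $e_j\in W^0$, $j\in I$, be the dual basis.

If $W^0=W$, put $e=0$. Otherwise let $e\in W$ satisfy $\bar\alpha(e)=1$ and $\bar\sigma_j(e)=0$ for $j\in I$. Define

$$\Pi z=z-\sum_{j\in I}\sigma_j(z)e_j,\qquad c_j(a)=a\bar\beta(e_j)+\bar y(e_j).$$

Since $\alpha$ is constant along $W^0$,

$$q(z)=q(\Pi z)+\sum_{j\in I}c_j(\alpha(z))\,\sigma_j(z). \tag{7}$$

The roots of the nonconstant $c_j$ are called *break points*. They depend on $W$ and $I$, but not on any coset of $W$. We also use the affine functions

$$\tau_0(z)=\nabla q(\Pi z)\cdot e,\qquad \tau_l(z)=\sigma_l(\Pi z)\quad(l=1,\dots,\kappa),$$

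and the numbers $\mu_l=|\bar\tau_l(e)|$ for $l=0,\dots,\kappa$.

**Definition 4** (Charts) If $e=0$, the only *anchor* is $\nu=\Pi$. Otherwise, an anchor is a map

$$\nu(z)=\Pi z-\frac{\chi(\Pi z)}{\bar\chi(e)}\,e,$$

where $\chi$ is either a function $\tau_l$ with $\mu_l\ne0$ or a function $\alpha-a$ with $a$ a break point. A *chart* of $W$ is a triple $(I,\nu,\lambda)$. Here $\nu$ is an anchor, and $\lambda$ is the zero function, or $\alpha-a$ for a break point $a$, or $\alpha\circ\nu'-\alpha\circ\nu''$ for two anchors $\nu',\nu''$.

A subspace has at most $C$ charts. Each anchor is affine and constant on the cosets of $W$. With $t(z)=\alpha(z)-\alpha(\nu(z))$, we have

$$z-\nu(z)=t(z)e+\sum_{j\in I}\sigma_j(z)e_j. \tag{8}$$

The *data* of a chart form the vector $\xi^*=(\hat c,\hat\tau,\hat\lambda)$, where

$$\hat c_j=|c_j(\alpha(z^*))|,\qquad \hat\tau_l=|\tau_l(\nu(z^*))|,\qquad \hat\lambda=|\lambda(z^*)|.$$

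Every entry is the absolute value at $z^*$ of an affine function of one of two types:

- **(A)** a multiple of $\alpha-a$, where $a$ is a break point;
- **(B)** a function that is constant on the cosets of $W$.

We further put $t^*=|t(z^*)|$ and

$$M^*=\sum_{j\in I}\hat c_j\sigma_j(z^*)+t^*(\hat\tau_0+\mu_0t^*). \tag{9}$$

### 3.2 The body

Fix a chart. For *any* nonnegative vector $\xi=(\hat c,\hat\tau,\hat\lambda)$ and any $M\ge0$, define

$$
\begin{aligned}
\delta&=\max\{\delta'\in[0,\hat\lambda]:\delta'(\hat\tau_0+\mu_0\delta')\le M\},\\
\Gamma&=\{v\in W^0:\hat c_j\bar\sigma_j(v)\le M\ (j\in I),\ \ \hat\tau_l+\mu_l\delta+\bar\sigma_l(v)\ge0\ (1\le l\le\kappa)\},\\
K(\xi,M)&=[-\delta,\delta]\,e+\Gamma .
\end{aligned}
$$

Because $Q$ is bounded, $K(\xi,M)$ is a polytope in $W$, and it contains the origin. In computations we replace $\delta$ by a rational number in $[\delta,2\delta]$. The resulting *rounded* polytope lies between $K(\xi,M)$ and $2K(\xi,M)$.

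**Lemma 5** *If $H\ge1$, $\xi/H\le\xi'\le H\xi$ and $M\le HM'$, then $K(\xi,M)\subseteq H^2K(\xi',M')$.*

*Proof* Let $\delta'$ and $\Gamma'$ correspond to $(\xi',M')$. We have $\delta/H^2\le\hat\lambda'$ and

$$\frac{\delta}{H^2}\Big(\hat\tau_0'+\mu_0\frac\delta{H^2}\Big)\le\frac MH\le M',$$

so $\delta\le H^2\delta'$. Every $v\in\Gamma$ then satisfies $\hat c_j'\bar\sigma_j(v)\le H^2M'$ and $\bar\sigma_l(v)\ge-H^2(\hat\tau_l'+\mu_l\delta')$. Hence $\Gamma\subseteq H^2\Gamma'$. □

**Lemma 6** *Every rational subspace $W\ne\{0\}$ has a chart for which $K_W=K(\xi^*,M^*)$ has the following properties.*

*(i) $z^*-\nu(z^*)\in2K_W$.*

*(ii) Some integer row that does not vanish on $W$ has width at most $F_1=3600\,p\,F(p)$ on $K_W$.*

*Proof* We first choose the chart. Minimizing $q$ on $Q\cap(z^*+W^0)$ is a linear program. Let $I$ be a primal and dual feasible basis for it. Then $o=\Pi z^*$ belongs to $Q$, and $c_j(\alpha(z^*))=\hat c_j$ for $j\in I$. Put $\psi(t)=q(o+te)$, so that $\psi'(t)=\tau_0(o+te)$.

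Suppose that $e\ne0$. Let $\rho$ be the distance from $\alpha(z^*)$ to the nearest break point $a$, with $\rho=\infty$ if there is none. Choose $\varepsilon\in\{-1,1\}$ with $\varepsilon\psi'(0)\ge0$, and let

$$Y=\{t:|t|\le\rho/2,\ \ o+te\in Q,\ \ \varepsilon\psi'(t)\ge0\}.$$

This is a compact interval containing $0$. Call an endpoint *ordinary* if it is a zero of some nonconstant function $t\mapsto\tau_l(o+te)$. Any other endpoint equals $\pm\rho/2$. Let $\hat t$ be the endpoint with $Y\subseteq\hat t+\varepsilon\mathbb R_+$. It minimizes $\psi$ on $Y$.

If $\hat t$ is ordinary, define $\nu$ by the corresponding $\tau_l$; otherwise define it by $\alpha-a$. If both endpoints are ordinary, define $\lambda$ by their two anchors. Otherwise the length of $Y$ satisfies $\rho/2\le|Y|\le\rho$, and we take $\lambda=\alpha-a$.

Write $\nu(z^*)=o+t_0e$, so that $t^*=|t_0|$. By construction,

$$t_0=\hat t\ \text{ or }\ |t_0|=2|\hat t|,\qquad\text{and}\qquad |Y|\le\hat\lambda\le2|Y|. \tag{10}$$

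If $e=0$, take $\nu=\Pi$, $\lambda=0$, $Y=\{0\}$, $\hat t=t_0=0$ and $\varepsilon=1$. Then (10) holds as well.

We now prove (i). Since $t^*/2\le|\hat t|\le\hat\lambda$, definition (9) gives $t^*\le2\delta$. By (10), it follows that $|\hat t-t_0|\le3\delta$. The vector $v^*=z^*-o$ satisfies $\hat c_j\bar\sigma_j(v^*)\le M^*$ for $j\in I$, and

$$-\bar\sigma_l(v^*)\le\sigma_l(o)\le\hat\tau_l+\mu_lt^*\le2(\hat\tau_l+\mu_l\delta)\qquad(l\ge1).$$

Thus $v^*\in2\Gamma$, and (i) follows from (8).

For (ii), let $\varphi=|\psi'(\hat t/2)|$. Then $\psi(0)-\psi(\hat t)=|\hat t|\varphi$. The affine function $\psi'$ keeps its sign between $\hat t$ and $0$, so $\mu_0|\hat t|\le2\varphi$. By (10),

$$\hat\tau_0\le\varphi+\tfrac52\mu_0|\hat t|\le6\varphi,\qquad \mu_0t^*\le4\varphi.$$

Hence $t^*(\hat\tau_0+\mu_0t^*)\le20(\psi(0)-\psi(\hat t))$. Together with (7) and (9), this yields

$$q(z^*)\ge\psi(\hat t)+M^*/20. \tag{11}$$

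Put $\zeta=1/(200p)$, and let $X$ be the set of points

$$z=o+te+v,\qquad t\in\hat t+\varepsilon[\zeta\delta,2\zeta\delta],\qquad v\in(\zeta/6)\Gamma.$$

We claim that every such $z$ lies in $Q$ and satisfies $q(z)\le q(z^*)$.

Since $|Y|\ge\delta/2$, the number $t$ lies in $Y$ at distance at least $\zeta\delta$ from both endpoints. Therefore $\sigma_l(o+te)\ge\mu_l\zeta\delta$. Also $|t-t_0|\le4\delta$, so

$$\hat\tau_l+\mu_l\delta\le\sigma_l(o+te)+5\mu_l\delta\le(6/\zeta)\,\sigma_l(o+te).$$

The definition of $\Gamma$ now gives $z\in Q$.

Between $\hat t$ and $t$ we have $|\psi'|\le\hat\tau_0+4\mu_0\delta$, and so $\psi(t)-\psi(\hat t)\le8\zeta M^*$. Moreover, $c_j(\alpha(z))\le\frac32\hat c_j$, because either $e=0$ or $|t|\le\rho/2$. By (7) and (11),

$$q(z)\le\psi(\hat t)+(8+p/4)\,\zeta M^*\le q(z^*).$$

This proves the claim.

By uniqueness of the minimizer, $X$ contains no integer point other than possibly $z^*$. It is a compact convex subset of $z^*+W$ and contains a translate of $(\zeta/6)K_W$. If $X$ is a single point, (ii) is immediate. Otherwise, shrink $X$ by a factor of three toward a point of $X$ farthest from $z^*$. The resulting set has no integer points. Apply the flatness theorem to it, with respect to the lattice $W\cap\mathbb Z^p$. Every integer-valued linear form on this lattice extends to an integer row, so we obtain (ii) with the bound $18F(p)/\zeta=F_1$. □

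From now on, one such chart is fixed for each $W$. The algorithm will have to guess it.

## 4 One fine guess is enough

A *partial box of size $E$*, where $E\ge1$ is an integer, is a system $\ell_iz\in Y_i$ with linearly independent integer rows $\ell_i$ and intervals $Y_i$ of length at most $2^E$. Its *kernel* is the common kernel of its rows. A *box* is a partial box with $p$ rows.

We shall repeatedly replace a box containing $z^*$ by a short list of much smaller boxes.

### 4.1 Two preliminary facts

On the integer points of a box, an affine function takes values in only a few ranges of magnitude, however large its coefficients are. This observation is in the spirit of Frank and Tardos [14].

**Lemma 7** *Let $X$ be the set of integer points of $Q$ in a partial box of size $E$. Let $\phi$ be a rational affine function that is constant on the cosets of the kernel. By solving at most $C$ ILPs, one can find at most $p+1$ points of $X$ such that every $z\in X$ satisfies*

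$$|\phi(z')|\le|\phi(z)|\le2^{CE}|\phi(z')|$$

*for one of these points $z'$.*

*Proof* Write $\tilde z$ for the integer vector $(\ell_iz)_i$. Let $z_0$ minimize $|\phi|$ on $X$. As long as possible, let $z_j$ minimize $|\phi|$ among the points $z\in X$ with $\tilde z\notin\operatorname{aff}(\tilde z_0,\dots,\tilde z_{j-1})$. For integer points, this last condition is a disjunction of at most $2p$ linear inequalities. Hence at most $C$ ILPs are needed.

Given $z\in X$, take the least $j$ with $\tilde z\in\operatorname{aff}(\tilde z_0,\dots,\tilde z_j)$. Then $|\phi(z_0)|\le\dots\le|\phi(z_j)|\le|\phi(z)|$. By Cramer's rule, $\tilde z-\tilde z_0$ is a combination of the vectors $\tilde z_i-\tilde z_0$, $1\le i\le j$, with coefficients of absolute value at most $j!\,2^{jE}$. As $\phi(z)$ is an affine function of $\tilde z$, the upper bound follows with $z'=z_j$. □

For $\theta\ge\log_2F_1$, let $W[\theta]$ be the subspace of $W$ annihilated by all integer rows of width at most $2^\theta$ on $K_W$. By Lemma 6(ii), it is a proper subspace of $W$. Thus the *chain at threshold $\theta$*,

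$$W_0=\mathbb R^p,\qquad W_{i+1}=W_i[\theta],$$

reaches $\{0\}$ in at most $p$ steps.

**Lemma 8** *The half-line $[\log_2F_1,\infty)$ can be partitioned into at most $p!$ intervals, on each of which the chain is constant.*

*Proof* The subspace $W_1$ decreases as $\theta$ increases, so it is constant on each of at most $p$ intervals. On each of these, the same argument applies to $W_2$, with at most $p-1$ intervals, and so on. □

Related stability properties appear in parametric integer programming [12] and in the parametric geometry of numbers [21]. Here stability allows us to identify the whole chain from crude guesses. All its break points are then known in advance, and a single accurate guess locates $\alpha(z^*)$ relative to all of them.

### 4.2 Shrinking a box

**Proposition 9** *There are a computable number $D_0=D_0(\kappa)$ and a procedure that, given a box of size $D\ge D_0$, returns boxes whose squared sizes sum to at most $D^2/2$. If the given box contains $z^*$, then so does one of the returned boxes.*

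*Proof* To *guess* an object means to branch over all its candidates. A branch is discarded if a step cannot be carried out or a subspace fails to shrink. We assume that $z^*$ is in the given box and follow the branch with correct guesses. The bounds on the number and size of the returned boxes hold without this assumption.

Let $1=B_0<B_1<\dots<B_{p!}$ be integers with $B_{s+1}\ge11B_s$, to be fixed at the end. Put $h_s=\lfloor D/B_s\rfloor$, and choose $D_0$ so that all $h_s\ge\max\{1,\log_2F_1\}$. By Lemma 8, two consecutive thresholds $11h_s$ and $11h_{s+1}$ have the same chain $(W_i)$. Guess $s$, and put

$$h=h_s,\qquad\theta=11h_{s+1}\le h.$$

*Step 1: finding the chain by coarse guesses.* Apply Lemma 7 to the given box, whose kernel is $\{0\}$. It shows that the absolute value at $z^*$ of any given affine function can be guessed within a factor $2^h$ from at most $CD/h$ candidates. A zero value is guessed exactly.

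Suppose that $W_i\neq\{0\}$ is known. Guess its chart. Then guess, within a factor $2^h$, the entries of $\xi^*$, the values $\sigma_j(z^*)$ for $j\in I$, and $t^*$. Formula (9) gives $M^*$ within a factor $2^{2h}$. By Lemma 5, the corresponding rounded polytope $K'$ satisfies

$$K'\subseteq2^{5h}K_{W_i},\qquad K_{W_i}\subseteq2^{5h}K'.$$

Consider the subspace of $W_i$ annihilated by all integer rows of width at most $2^{\theta+5h}$ on $K'$. It lies between $W_i[11h]$ and $W_i[\theta]$, so it equals $W_{i+1}$.

This subspace can be computed with at most $C$ ILPs. Indeed, $K'$ has at most $C$ vertices, so a width bound is an explicit linear system in $\ell$. Starting from $W_i$, we repeatedly seek an integer solution that does not vanish on the current subspace, and intersect the subspace with its kernel.

Altogether, Step 1 creates at most $(CD/h)^C$ branches.

*Step 2: the fine guess.* The charts of the chain have at most $p^2$ break points in total; if there are none, skip this step. Guess the break point $a^*$ nearest to $\alpha(z^*)$. Then guess $|\alpha(z^*)-a^*|$ within a factor $2^\theta$, using Lemma 7 as before. This creates at most $CD/\theta$ branches. Every break point $a$ satisfies

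$$|\alpha(z^*)-a|\le|\alpha(z^*)-a^*|+|a^*-a|\le3|\alpha(z^*)-a|.$$

We therefore know all data of type (A), in all these charts, within a factor $3\cdot2^\theta$.

*Step 3: building the new box.* We construct, for each $i$, a partial box that contains $z^*$ and has kernel $W_i$ and size $E_i\ge\theta$. For $i=0$, take no rows and $E_0=\theta$.

Suppose that the partial box for $W_i$ is available. Lemma 7, applied to *this* partial box, lets us guess each entry of type (B) within a factor $2^{CE_i}$ from only $p+1$ candidates. Together with Step 2, this gives a vector $\xi'$ within a factor $H=2^{CE_i}\ge2$ of $\xi^*$.

We do not guess $M^*$. It is determined by the chart and by an integer point of $Q$. Hence we can compute an integer $Z$, at most $C$ times the encoding length of the chart and the input, such that $M^*=0$ or $2^{-Z}\le M^*\le2^Z$.

Call $M\in\{0\}\cup\{2^j:|j|\le Z\}$ *admissible* if there are $\dim W_i-\dim W_{i+1}$ integer rows that

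- vanish on $W_{i+1}$,
- have linearly independent restrictions to $W_i$, and
- have width at most $2H^22^\theta$ on the rounded version of $K(\xi',M)$.

Admissibility can be tested by ILPs as in Step 1. The least listed value $M\ge M^*$ satisfies $M\le2M^*$, so Lemma 5 gives $K(\xi',M)\subseteq H^2K_{W_i}$. This value is admissible by the definition of $W_{i+1}=W_i[\theta]$.

Take the largest admissible value $\bar M$, together with its rows. Since $\bar M\ge M^*$, Lemmas 5 and 6(i) give $z^*-\nu(z^*)\in2H^2K(\xi',\bar M)$. This polytope contains the origin, so each of the chosen rows $\ell$ satisfies

$$|\ell(z^*-\nu(z^*))|\le4H^42^\theta. \tag{12}$$

The function $\ell\nu(z)$ is constant on the cosets of $W_i$. It can thus be written as $b_0+\sum_jb_j\ell_jz$, where the $\ell_j$ are the rows of the current partial box. Put $\ell'=\ell-\sum_j\lfloor b_j\rfloor\ell_j$. This integer row agrees with $\ell$ on $W_i$, and

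$$\ell'z^*=\ell(z^*-\nu(z^*))+b_0+\sum_j(b_j-\lfloor b_j\rfloor)\,\ell_jz^*.$$

By (12), $\ell'z^*$ lies in a known interval of length at most $8H^42^\theta+p\,2^{E_i}$. Adding these rows and intervals gives a partial box with kernel $W_{i+1}$ and size $E_{i+1}=CE_i$.

After at most $p$ repetitions, we have a box of size at most $C\theta$. Step 3 creates at most $C$ branches.

*Counting.* We have $D/h\le2B_s$ and $\theta\le11D/B_{s+1}$. For a given $s$, the squared sizes of the returned boxes therefore sum to at most

$$\Big(\frac{CD}h\Big)^{C}\cdot\frac{CD}\theta\cdot(C\theta)^2\le\frac{(C_1B_s)^{C_1}}{B_{s+1}}\,D^2.$$

The integer $C_1$ depends only on $\kappa$, and not on the choice of the $B_s$. We may thus define $B_{s+1}=11\,p!\,(C_1B_s)^{C_1}$. Summing over the $p!$ values of $s$ completes the proof. □

**Theorem 10** *Let $Q$ be a rational polytope given by $\kappa$ inequalities, and let $\alpha,\beta,y$ be rational affine functions. One can minimize $\alpha\beta+y$ over the integer points of $Q$, or report that there are none, in time $g_0(\kappa)L^{O(1)}$ for a computable function $g_0$.*

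*Proof* The case $p=0$ is trivial, and feasibility is an ILP. To make the minimizer unique, add $\epsilon\sum_iU^iz_i$ to $y$. Here $U$ is large enough for the sum to be injective on $Q\cap\mathbb Z^p$, and $\epsilon>0$ is small enough to preserve strict comparisons between objective values. Both can be chosen with encoding length at most $CL$.

Start from a coordinate box containing $Q$, of size $D\le CL$, and apply Proposition 9 recursively. A box of size less than $D_0$ has at most $(2^{D_0}+1)^p$ integer points, which we enumerate. The best point of $Q$ found in this way is $z^*$.

At depth $i$ of the recursion, the squared sizes sum to at most $D^2/2^i$. Each size is at least one, so at most $2D^2$ boxes occur in total. Each call has a number of branches bounded in terms of $\kappa$, because $D/h$ and $D/\theta$ are at most $2B_{p!}$.

It remains to check that encoding lengths do not accumulate from call to call. The rows and intervals of the input box serve only as constraints in Lemma 7. That lemma returns integer points of $Q$, which have length at most $CL$ whatever the box. All other numbers in a call are obtained from these points, the original input and powers of two with exponent at most $CL$. This takes at most $2p+1$ stages of linear algebra, rounding and integer feasibility problems, in which we ask for solutions obeying the standard size bound. Each stage multiplies lengths by at most $C$.

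Hence all numbers, including those in the returned boxes, have length at most $CL$, and $Z\le CL$. Each branch solves at most $CL$ ILPs in $p$ variables, and the time bound follows. □

For comparison, Herrmann [15] proved that integer quadratic programming is W[1]-hard in the number of variables. Theorem 10 restricts both the number of inequalities and the form of the objective, but places no bound on the coefficients.

## 5 Choosing the best disjunction

We say that a CGLP solution *uses* constraint $i$ if $u_i+v_i>0$.

**Theorem 11** *There are a computable function $g$ and an algorithm with the following property. The input consists of rational $A$, $b$, $\omega\ge0$ and $x^*\in P$, the set $J$, and an integer $r$ with $0\le r\le d$. Among all split disjunctions, and all solutions of (2)–(3) that use at most $r$ charged constraints, the algorithm finds one of maximum violation, or reports that none has positive violation. Its running time is*

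$$g(r)\binom kr L^{O(1)}.$$

*For $r=d$, the answer is valid without any restriction on the constraints used.*

*Proof* By Lemmas 1 and 2, it suffices to maximize $V/N$ over the points of $\Lambda_S$ with $0\le\eta\le1$, for every independent set $S$ of at most $r$ elements. For $r=d$, this covers all solutions. Smaller independent sets extend to independent sets of $r$ elements, so at most $\binom kr$ sets need to be examined.

Fix $S$ and a sign vector $\varepsilon\in\{-1,1\}^S$, and take $U$ from Lemma 3. In the coordinates of a basis of $\Lambda_S$, the conditions

$$0\le\varepsilon_iw_i\le U\quad(i\in S),\qquad0\le\eta\le1$$

define a polytope with $2r+2$ inequalities. On it, $N(w)$ and $w^-s$ are affine. By (6), for every rational $\lambda$,

$$\lambda N-V=(\eta-ws)(\eta-1)+\big(w^-s+\lambda N\big).$$

Theorem 10 therefore finds a lattice point with $V/N>\lambda$, if there is one.

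We first test $\lambda=0$. If the test succeeds, we bisect on $[0,\frac14]$, which contains every positive ratio. The ratios attained in the polytope are rational numbers of polynomial size. Hence polynomially many bisection steps isolate the largest one and produce a maximizer.

Take the best point over all $S$ and $\varepsilon$. Lemma 3 recovers its disjunction, and Lemma 1(a) gives the multipliers. □

For $r=d$ this is the bound (4). A negative answer then means that $x^*$ belongs to the split closure of $P$.

**Corollary 12** *Let the data and $x^*\in P$ be rational. A most violated split cut over all disjunctions, if a violated one exists, can be found in the following times, for a computable function $g$.*

*(i) For the trivial normalization, $g(k)L^{O(1)}$, where $k$ is the number of slack constraints.*

*(ii) For the trivial normalization, $g(r)m^rL^{O(1)}$, if $x^*$ is a vertex of the intersection of $P$ with additional inequalities, at most $r$ of which are tight at $x^*$.*

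*(iii) For every normalization (3), including the standard one, $g(n)\binom mnL^{O(1)}$, if $\operatorname{rank}A=n$.*

*Proof* We may take $g$ nondecreasing and enlarge it when needed. For (i), use $d\le k$ and $\binom kd\le2^k$. In (ii), the constraints of $P$ that are tight at $x^*$ have rank at least $n-r$, so $d\le r$. In (iii), there are at least $n-d$ free constraints, so $\binom kd\le\binom{k+n-d}{n}\le\binom mn$. □

### 5.1 Scope and limitations

At a vertex and under the trivial normalization, the algorithm has only $S=\emptyset$ to examine. The lattice is then $\Delta^{-1}\mathbb Z$, where $\Delta$ is the least common denominator of the $x_j^*$ with $j\in J$. For $\Delta\ge2$, the best violation is $\lfloor\Delta^2/4\rfloor/\Delta^2$, and the formula of [13] attains it for a suitable disjunction.

Part (ii) of Corollary 12 describes what happens next in a rank-1 cutting plane loop: exact separation remains polynomial as long as the number of binding cuts stays bounded. Part (i) applies in particular to the cone of a simplex basis, where $k$ is the number of nonbasic variables that are positive at $x^*$. For an arbitrary point and the standard normalization, Theorem 11 finds the best cut that combines at most $r$ constraints. Such sparse combinations are associated with good cuts in the experiments of [13].

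The result is a complexity bound rather than a practical separator. Our function $g$ grows extremely fast, and by [8] it cannot be replaced by a polynomial in Corollary 12(i) unless P = NP. The binomial factor also remains in (4), so we do not claim fixed-parameter tractability in $d$ alone. Finally, (3) does not cover the Euclidean normalization of [13], in which the weights of $u_0$ and $v_0$ depend on $\pi$.
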